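# From matrices to monotone operators: weakly and strongly convergent twins of frugal splitting methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study frugal splitting methods with constant coefficients and arbitrary lifting for sums of maximally monotone, cocoercive, and affine monotone Lipschitz operators. Fixed points are assumed to correspond bijectively to primal-dual solutions. We prove that if such a method converges on the linear problems of one explicit finite dimension, then it has two *twins*. These use the same number of operator evaluations, have finite memory, and reproduce its iterates on every affine problem. On every solvable problem of the class, in every Hilbert space, the first twin converges weakly and the second converges strongly, to a limit that we identify. The original method can cycle, even in the plane. For the algorithm of Dao, Tam, and Truong, under their matrix conditions and with constant relaxation, we obtain a strongly convergent twin that also allows nonlinear Lipschitz operators.

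**Mathematics Subject Classification (MSC 2020):** 47H05, 47J25, 47J26, 65K10.

## 1. Introduction

Let $\mathcal H$ be a real Hilbert space. This paper concerns the problem
$$\text{find } x\in\mathcal H \ \text{ such that }\ 0\in\sum_{i=1}^nA_ix+\sum_{k=1}^rB_kx+\sum_{j=1}^pC_jx. \tag{1}$$
Here $n\ge1$, each $A_i$ is maximally monotone, each $B_k$ is monotone and $\ell_k$-Lipschitz, and each $C_j$ is $1/\beta_j$-cocoercive. We denote the solution set by $Z$.

We call a splitting method *frugal* if each iteration evaluates the resolvent of each $A_i$ once and each $C_j$ once. Its *lifting* is the number of vectors it stores. Such methods have been studied systematically since the work of Ryu [19]; see [16, 17]. For $r=0$, the averaged ones with minimal lifting were characterized in [1]. Dao, Tam, and Truong [9, 10] developed a family that also handles the operators $B_k$. The convergence proofs rest on semidefiniteness conditions that make the iterates Fejér monotone.

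More is known when the operators are linear. The iterates then converge strongly, and their limit can be identified. This was shown for several algorithms in [4], for graph splitting methods in [2], and for problem (1) in [10]. Without linearity, even the Douglas–Rachford algorithm can fail to converge strongly [6, 7].

An affine operator can be evaluated at an affine combination of the current and past points without any loss of information. Thus many different algorithms agree on all affine problems. We show that this freedom is enough to carry the linear theory over to nonlinear $A_i$ and $C_j$. Our contributions are the following.

1. We consider any frugal method with constant coefficients whose fixed points correspond bijectively to primal-dual solutions. We assume only an eigenvalue condition on linear problems of one finite dimension. We construct two finite-memory twins that agree with the method on affine problems. Whenever $Z\neq\varnothing$ and the $B_k$ are affine, the first converges weakly (Theorem 3.6) and the second converges strongly to an identified limit (Theorem 3.7). No averagedness, rate, or bound on the lifting is assumed.
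2. The eigenvalue condition is also necessary. It is equivalent to strong convergence of the original method on all solvable affine problems (Corollary 3.8). It does not make the original method converge on nonlinear problems (Example 4.1).
3. For the algorithm of [10], under its matrix conditions and with constant relaxation, an explicit twin converges strongly to the projection onto the fixed point set, with nonlinear $B_k$ allowed. For this twin, the limit formula of [2, 10] for intersections of subspaces holds for closed convex sets (Theorem 4.2).

The closest precedents that we know concern a single operator in numerical integration. They are Dahlquist's equivalence of A-stability and G-stability [8] and the theorem of Hairer and Türke [11]. The word "twin" comes from one-leg methods. Frequency-dependent scalings are standard in robust control [18], and Lemma 2.2 is an inequality of Zames–Falb type [22]; see [14] for the use of such inequalities in optimization. Our second twin builds on Halpern's iteration [12, 15, 20], which produces Cesàro means for linear maps. That algorithms with equal linear behavior can differ on nonlinear problems is also central to [21].

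The main difficulty here is that splitting methods have no stability margin. The frequency inequality degenerates at the eigenvalue $1$, possibly to high order, and the scalings that we obtain need not be smooth there.

## 2. Preliminaries

We use standard monotone operator theory from [3]. In particular, we use the demiclosedness principle: if $S$ is nonexpansive, $v^t\rightharpoonup v$, and $v^t-Sv^t\to0$, then $v=Sv$. The letters $c,C$ denote positive constants that may change between occurrences.

Sequences are indexed by $t\ge0$ and identified with power series in $\zeta$. Thus $(\psi v)^t=\sum_{j\le t}\psi_jv^{t-j}$, and $\Delta:=1-\zeta$ is the backward difference. We write $\bar v^t:=\frac1{t+1}\sum_{j\le t}v^j$. The following facts hold for bounded sequences $v$.

* **(P1)** If $\Delta^kv\to0$ for some $k\ge1$, then $\Delta v\to0$. For $k=2$, use $v^{t+h}-v^t=h(\Delta v)^t+o(1)$ with $h$ large. The general case follows by induction.
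* **(P2)** If $\psi$ has absolutely summable coefficients, then $\overline{\psi v}-\psi(1)\bar v\to0$. If also $\Delta v\to0$, then $\psi v-\psi(1)v\to0$.
* **(P3)** Let $v$ be real with $\limsup\bar v^t\le0$. Let $w^h$ be nonnegative nonincreasing sequences with sums at most $1$ and $w^h_0\to0$ as $h\to\infty$. Then $\limsup_h\sum_tw^h_tv^t\le0$. Indeed, the sum equals $\sum_t(w_t^h-w^h_{t+1})(t+1)\bar v^t$.

A real sequence $\mu$ is called *convex* if it is nonnegative, nonincreasing, and $(\Delta^2\mu)_j\ge0$ for $j\ge2$. Given $\kappa\in(0,1)$, define the convex sequences
$$\mu^0_j:=1+(1+j)^{-\kappa},\qquad \mu^h_j:=c_h(1+j)^{-1/2}(h+j)^{-1/2-\kappa}\quad(h\ge1),$$
where $c_h$ is chosen so that $\sum_j\mu^h_j=1$. Then $\mu_0^h\to0$ as $h\to\infty$, and
$$\mu^h_l\le\Big(\frac{1+j}{1+l}\Big)^{1+\kappa}\mu^h_j\qquad(l\le j,\ h\ge1). \tag{2}$$
Let $\mathcal A_\kappa$ be the Banach space of real series with
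$$\|\psi\|_\kappa:=\max_{\alpha\in\{0,1,2\}}\ \sup_j\,(1+j)^{1+\kappa+\alpha}|(\Delta^\alpha\psi)_j|<\infty .$$
Fix a smooth even function $\vartheta:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac13,\frac13]$ and vanishes outside $[-\frac12,\frac12]$.

**Lemma 2.1 (Stability of convexity).** *We have $\|\psi\psi'\|_\kappa\le C\|\psi\|_\kappa\|\psi'\|_\kappa$. Moreover, there is $\varepsilon>0$ such that the following hold whenever $\chi(1)=1$ and $\|\chi-1\|_\kappa\le\varepsilon$:*

1. *$\chi\mu^0$ is convex and tends to $1$.*
2. *For every $h\ge1$, $\chi\mu^h$ is convex and $\frac12\mu^h\le\chi\mu^h\le2\mu^h$.*

We call such a series $\chi$ *admissible*.

*Proof.* For $\psi\in\mathcal A_\kappa$, any real sequence $b$, and $\alpha\le2$, we claim that
$$|(\Delta^\alpha\psi b)_j|\le\frac{C\|\psi\|_\kappa}{(1+j)^\alpha}\Big(\frac{\sum_{l\le j}|b_l|}{(1+j)^{1+\kappa}}+\max_{\alpha'\le\alpha}\ \max_{j/4\le l\le j}(1+j)^{\alpha'}|(\Delta^{\alpha'}b)_l|\Big). \tag{3}$$
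For $j<24$, the first term suffices. Otherwise, write $b=b'+b''$ with $b'_l=\vartheta(l/j)b_l$. The first term bounds $((\Delta^\alpha\psi)b')_j$. By the Leibniz rule, the second bounds $(\psi\,\Delta^\alpha b'')_j$. This proves (3), and the product estimate follows.

We have $\Delta\mu^0\in\mathcal A_\kappa$ and $(\Delta^2\mu^0)_j\ge\kappa(1+j)^{-2-\kappa}$ for $j\ge2$. The product estimate gives $|(\Delta^2(\chi-1)\mu^0)_j|\le C\varepsilon(1+j)^{-2-\kappa}$. For small $\varepsilon$, the sequence $\chi\mu^0$ therefore has nonnegative second differences for $j\ge2$. It tends to $1$, so it is convex.

For $h\ge1$, differentiation shows that $|(\Delta^\alpha\mu^h)_j|\le C\mu_j^h(1+j)^{-\alpha}$, and that $(\Delta^2\mu^h)_j\ge\frac34\mu^h_j(1+j)^{-2}$ for $j\ge2$. By (2) and (3),
$$|(\Delta^\alpha(\chi-1)\mu^h)_j|\le C\varepsilon\mu^h_j(1+j)^{-\alpha},$$
with $C$ independent of $h$. The cases $\alpha=0$ and $\alpha=2$ give the last assertion. ∎

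Let $g$ be a quadratic form, with associated symmetric bilinear form $g(\cdot,\cdot)$. We call a sequence $y$ *$g$-monotone* if $g(y^t)\ge0$ and $g(y^t-y^j)\ge0$ for all $t,j$.

**Lemma 2.2 (Filtered monotonicity).** *Let $y$ be $g$-monotone, let $\sigma_t>0$, and let $\mu$ be convex. Set $\xi:=\Delta\big((\sigma_ty^t)_t\big)$ and $S:=\mu\Delta\sigma$. Then, for every $\tau$,*
$$\sum_{t\le\tau}g((\mu\xi)^t)\ge\sum_{t\le\tau}\Big(\mu_{\tau-t}S_\tau-\sum_{l=t}^{\tau-1}\mu_{l-t}(\Delta S)_{l+1}\Big)\sigma_tg(y^t). \tag{4}$$

*Proof.* Let $\pi:=\Delta\mu$, with $\pi_j=0$ for $j<0$. For $j\ge1$, we have $\pi_j\le0$ and $|\pi_j|$ is nonincreasing. Also $\sum_{j\ge1}|\pi_j|\le\pi_0$. Define $E_{tj}:=\sum_{l\le\tau}\pi_{l-t}\pi_{l-j}$ for $t,j\le\tau$. For $h\ge1$,
$$E_{t,t+h}\le|\pi_h|\Big(-\pi_0+\sum_{j\ge1}|\pi_j|\Big)\le0.$$
The left side of (4) equals
$$\sum_{t,j}E_{tj}\sigma_t\sigma_jg(y^t,y^j)=\sum_t(E\sigma)_t\sigma_tg(y^t)-\sum_{t<j}E_{tj}\sigma_t\sigma_jg(y^t-y^j).$$
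The last sum is nonpositive. Summation by parts in $(E\sigma)_t=\sum_{l=t}^\tau\pi_{l-t}S_l$ gives (4). ∎

**Lemma 2.3 (A criterion for strong convergence).** *For finitely many indices $i$, let $y_i$ be $g_i$-monotone, let $\chi_i$ be admissible, and let $\sigma_{i,t}>0$ with $\sigma_{i,t}-t$ eventually constant. Set*
$$\xi_i:=\Delta\big((\sigma_{i,t}y_i^t)_t\big),\qquad\Gamma_t:=\sum_i\sigma_{i,t}g_i(y_i^t),\qquad I_\tau(\psi):=\sum_{t\le\tau}\sum_ig_i((\psi\chi_i\xi_i)^t).$$
*Then the following hold:*

1. *There is $C$ such that, for each $h\ge1$ and all sufficiently large $\tau$,*
$$I_\tau(\mu^h)\ge\tfrac14\mu_0^h\Gamma_\tau-C\sum_{t<\tau}\mu^h_t\Gamma_t. \tag{5}$$
2. *Let $u,v$ be bounded sequences in a Hilbert space, and let $f\in\ell^1$ and $e\in\ell^2$ be vector sequences. Suppose that $\Gamma$ is bounded, $\Delta v\to0$, and $\limsup_t\langle\sum_jf^j,\bar u^t\rangle\le0$. Suppose also that, for some $c>0$, every real series $\psi$, and every $\tau$,*
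$$I_\tau(\psi)+c\|(\psi v)^\tau\|^2\le\sum_{t\le\tau}\Big(2\langle(\psi f)^t,(\psi u)^t\rangle+\|(\psi e)^t\|^2\Big). \tag{6}$$
*Then $v\to0$.*

*Proof.* Each $\Delta^2\sigma_i$ is finitely supported and has sum $1$.

(1): Apply (4) with $\mu=\chi_i\mu^h$. Then $S_\tau\to1$, so $S_\tau\ge\frac12$ eventually. By (2) and Lemma 2.1, $|(\Delta S)_{l+1}|\le C\mu^h_t$ for $l\ge t$. Since $\sum_j\mu_j=1$, we obtain (5).

(2): Write $f_\infty:=\sum_jf^j$. First take $\psi=\mu^0$. For $\mu=\chi_i\mu^0$, we have $\mu_j\downarrow1$ and $\Delta S\to1$. The coefficient in (4) is therefore at least $t-o(\tau)$, uniformly in $t\le\tau$. Moreover,
$$(\mu^0f)^t\to f_\infty,\qquad(\mu^0u)^t=(t+1)\bar u^t+o(t),\qquad(\mu^0e)^t=o(\sqrt t).$$
Hence (6) gives $\sum_{t\le\tau}t\,\Gamma_t=o(\tau^2)$. Since $\Gamma$ is bounded and nonnegative, its Cesàro means tend to $0$.

Next take $\psi=\mu^h$ with $h\ge1$, and let $\tau\to\infty$. By (5), (6), and (P2),
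$$c\limsup_\tau\|v^\tau\|^2\le C\sum_t\mu_t^h\Gamma_t+2\sum_t\langle(\mu^hf)^t,(\mu^hu)^t\rangle+\|\mu^he\|_{\ell^2}^2. \tag{7}$$
Let $h\to\infty$. The first term on the right tends to $0$ by (P3). So does the third, because $\|\mu^h\|_{\ell^1}=1$, $\|\mu^h\|_{\ell^2}\to0$, and $e$ can be approximated by finitely supported sequences. Finally,
$$\|\mu^hf-\mu^hf_\infty\|_{\ell^1}\le\sum_j\|f^j\|\min\{2,2j\mu_0^h\}\to0.$$
The second term in (7) thus equals $2\sum_jw^h_j\langle f_\infty,u^j\rangle+o(1)$, where $w_j^h:=\sum_l\mu^h_l\mu^h_{l+j}$. Its upper limit is nonpositive by (P3). Hence $v\to0$. ∎

## 3. Twins of a frugal method and their convergence analysis

Fix $n,r,p$ and the constants $\ell_k,\beta_j$. A problem is *linear* (*affine*) if the graphs of all its operators are linear (affine) subspaces. Put $\nu:=n+p$ and $A_{n+j}:=C_j$. Set $\rho_i:=0$ for $i\le n$ and $\rho_{n+j}:=1/\beta_j$.

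A *frugal method* computes $Tz\in\mathcal H^m$ from $z\in\mathcal H^m$ through a list of $q$ calls. The input $\hat x$ of each call is a linear combination of the components of $z$ and the vectors returned earlier.

* Each $A_i$, $i\le\nu$, is called exactly once. The call returns the unique pair $\xi_i=(x_i,a_i)$ with
$$x_i+\gamma_ia_i=\hat x,\qquad\xi_i\in\operatorname{gra}A_i. \tag{8}$$
Here $\gamma_i>0$ for $i\le n$ (a resolvent step) and $\gamma_i=0$ for $i>n$ (a forward step).
* Each $B_k$ may be called any number of times. A call returns $B_k\hat x$.

The components of $Tz$ are linear combinations of all these vectors, and the method iterates $z^{t+1}=Tz^t$. All coefficients are real and independent of the problem. Let $d:=m+q$.

**Assumption 3.1 (Fixed point encoding).** For every problem with affine $B_k$, the map $z\mapsto(\xi_1,\dots,\xi_\nu)$ is a bijection from $\operatorname{Fix}T$ onto
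$$\Big\{((x,a_1),\dots,(x,a_\nu)):\ a_i\in A_ix,\ \ \sum_ia_i+\sum_kB_kx=0\Big\}.$$

**Assumption 3.2 (Eigenvalue test).** For every linear problem on $\mathbb R^{2d}$, every complex eigenvalue $\lambda\ne1$ of $T$ satisfies $|\lambda|<1$.

A *filter* is a real polynomial $\varphi$ with $\varphi(1)=1$ and no zeros in the closed unit disk.

> **Algorithm 1 (Twins).** Choose filters $\varphi_1,\dots,\varphi_\nu$. Choose $t_0\ge\max_i\deg\varphi_i$ such that $\sigma_{i,t}:=t+1-\varphi_i'(1)>0$ for $t\ge t_0$. Run the method from $z^0$, but for $t\ge t_0$ replace the condition $\xi_i^t\in\operatorname{gra}A_i$ in (8) by $\eta_i^t\in\operatorname{gra}A_i$, where
> $$\eta^t_i:=(\varphi_i\xi_i)^t\quad\text{(stationary twin)},\qquad\eta^t_i:=\frac1{\sigma_{i,t}}\sum_{j\le t}(\varphi_i\xi_i)^j\quad\text{(anchored twin)}.$$
> All other equations are kept.

In both cases, $\eta_i^t=(x',a')$ is an affine combination of $\xi_i^0,\dots,\xi_i^t$ in which $\xi_i^t$ has a nonzero coefficient. Thus $x'+\gamma_ia'$ is known before the call. One call with the original stepsize gives $\eta_i^t$, and hence $\xi_i^t$.

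By induction, both twins reproduce the original iterates on affine problems. They store at most $2\deg\varphi_i+2$ additional vectors for each $i$. From time $t_0$ on, the stationary twin is itself a frugal method.

For the analysis, we identify a pair $(x_i,a_i)$ with
$$(u_i,v_i):=\frac{\big(x_i+\gamma_ia_i,\ x_i-(\gamma_i+2\rho_i)a_i\big)}{2\sqrt{\gamma_i+\rho_i}}.$$
Define
$$g_i(\xi_i):=\|u_i\|^2-\|v_i\|^2=\langle x_i,a_i\rangle-\rho_i\|a_i\|^2,\qquad g(\xi):=\sum_ig_i(\xi_i).$$
The graph of $A_i$ becomes the graph $v_i=\mathsf R_iu_i$ of a nonexpansive map on $\mathcal H$, and every nonexpansive map arises in this way. Write $\mathsf R=(\mathsf R_1,\dots,\mathsf R_\nu)$.

Suppose that the $B_k$ are linear, and regard $v$ as a free variable. Solving the remaining equations in the order of the calls gives
$$z^+=\mathsf Fz+\mathsf Gv,\qquad u=\mathsf Hz+\mathsf Lv. \tag{9}$$
The entries of these matrices are polynomials in the $B_k$, and $\mathsf L$ is strictly triangular in the order of the calls. For affine $B_k$, differences of two evaluations satisfy (9) with the linear parts of the $B_k$. This applies to the twins as well. Define
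$$\Theta(\zeta):=\mathsf L+\zeta\mathsf H(\operatorname{Id}-\zeta\mathsf F)^{-1}\mathsf G,\qquad\Lambda:=\mathsf H(\operatorname{Id}-\mathsf F)^{-1}.$$
We complexify $\mathcal H$ when $\zeta$ is complex.

**Lemma 3.3 (Frequency-dependent weights).** *Suppose that Assumptions 3.1 and 3.2 hold. Then, for every $\mathcal H$ and all linear $B_k$, the spectral radius of $\mathsf F$ is less than $1$. Moreover, there are $c>0$, an integer $k_0\ge1$, and a continuous $w:[0,2]\to(0,\infty)^\nu$, all independent of the problem, such that*
$$\sum_iw_i(s)\big(\|v_i\|^2-\|(\Theta(\zeta)v)_i\|^2\big)\ge cs^{2k_0}\|v\|^2\qquad(|\zeta|=1,\ s=|1-\zeta|). \tag{10}$$
*Near $0$, each $w_i$ is a convergent Puiseux series with constant term $1$.*

*Proof.* Consider complex-linear monotone $B_k$ with $\|B_k\|\le\ell_k$ on a complex Hilbert space. All vectors in one evaluation of (9) lie in a subspace of complex dimension at most $d$. Compressing the $B_k$ to this subspace changes none of these vectors, and it preserves monotonicity and the norm bounds. Every evaluation can therefore be reproduced isometrically on $\mathbb C^d\cong\mathbb R^{2d}$. The tuples $(B_k)$ on $\mathbb C^d$ with these properties form a compact semialgebraic set $\mathcal B$.

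If $\mathsf F$ has spectral radius at least $1$, it has an approximate eigenvalue $\lambda$ with $|\lambda|\ge1$. By compression and compactness, $\lambda$ is an eigenvalue of $\mathsf F$ for some tuple in $\mathcal B$. Now $\mathsf F$ is the operator $T$ of the problem with $\mathsf R=0$, that is, $A_i=\operatorname{Id}/(\gamma_i+2\rho_i)$. Assumption 3.2 forces $\lambda=1$. But this problem has only the zero primal-dual solution, so Assumption 3.1 excludes $\lambda=1$.

For $|\zeta|=1$, let $W(\zeta)\subset\mathbb R^\nu$ consist of the vectors $(\|v_i\|^2-\|(\Theta(\zeta)v)_i\|^2)_i$ with $\|v\|=1$, over all complex Hilbert spaces and all such tuples $(B_k)$. The relation $u=\Theta(\zeta)v$ means that (9) holds with $z=\zeta z^+$ for some $z$. Hence compression shows that $\mathcal B$ suffices to generate $W(\zeta)$, which is therefore compact. Orthogonal sums show that it is convex.

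If $\zeta\ne1$, then $W(\zeta)$ misses the nonpositive orthant. Otherwise, there are linear contractions $\mathsf R_i$ on $\mathbb C^d$ with $\mathsf R_iu_i=v_i$. The corresponding problem has $Tz=\zeta^{-1}z$, where $z\ne0$ because $v\ne0$. This contradicts Assumption 3.2.

For $w\ge0$ with $\sum_iw_i=\nu$, set
$$\Psi(s,w):=\min_{b\in W(\zeta)}\langle w,b\rangle.$$
By conjugation, this depends on $\zeta$ only through $s$. The function $\Psi$ is continuous, semialgebraic, and concave in $w$. By separation, each $s>0$ admits some $w$ with $\Psi(s,w)>0$. Taking $v$ supported in coordinate $i$ shows that $w_i\ge\Psi(s,w)$.

A semialgebraic family of nonempty sets has a semialgebraic selection, and a bounded semialgebraic function has a convergent Puiseux expansion at $0^+$ [5]. Choose such a selection $w(s)$ with $\Psi(s,w(s))>0$. Then $\Psi(s,w(s))\ge cs^{2k_0}$ near $0$ for suitable $c,k_0$, and $\Psi(0,w(0))\ge0$.

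To find $w(0)$, take $\mathcal H=\mathbb R$, $B_k=0$, and constant operators $A_i\equiv a_i$ with $\sum_ia_i=0$. By Assumption 3.1, the pairs $(x,a_i)$ satisfy $u=\Theta(1)v$ for every $x$. Thus
$$\sum_iw_i(0)(xa_i-\rho_ia_i^2)\le0\qquad\text{for all }x\in\mathbb R.$$
Hence $\sum_iw_i(0)a_i=0$ whenever $\sum_ia_i=0$, and so $w_i(0)=1$.

Away from $0$, a vector $w$ that works at one value of $s$ also works nearby. Concavity and a partition of unity make the selection continuous on $[0,2]$ without changing it near $0$. Decreasing $c$ gives (10). ∎

The next lemma splits the weights into two factors. The polynomial factor is used by the algorithm. The possibly nonsmooth factor is used only in the proofs.

**Lemma 3.4 (Choice of filters).** *Under Assumptions 3.1 and 3.2, there are $\kappa\in(0,1)$, filters $\varphi_i$, and admissible series $\chi_i$ that are invertible in $\mathcal A_\kappa$, all independent of the problem, such that $\Pi:=\operatorname{diag}(\chi_i\varphi_i)$ satisfies*
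$$\|\Pi(\zeta)\Theta(\zeta)\Pi(\zeta)^{-1}\|^2\le1-c|1-\zeta|^{2k_0}\qquad(|\zeta|=1). \tag{11}$$

*Proof.* Choose $\kappa\in(0,1)$ such that $2\kappa$ is at most every positive exponent in the Puiseux series of the $w_i$. For small $\delta>0$ and $|\omega|\le\pi$, let
$$h_i(\omega):=\vartheta(\omega/\delta)\log w_i(|1-e^{\mathrm i\omega}|).$$
For $\alpha\le2$, $l\le4$, and $\omega\neq0$, the $l$th derivative of $(1-e^{\mathrm i\omega})^\alpha h_i(\omega)$ is bounded by $C\delta^\kappa|\omega|^{\kappa+\alpha-l}$.

To estimate its $j$th Fourier coefficient for $j\ge1$, split the function using $\vartheta(j\omega)$. Bound the inner part directly, and integrate the outer part by parts $\alpha+2$ times. Both contributions are $O(\delta^\kappa j^{-1-\kappa-\alpha})$.

The Fourier coefficients $\hat h_{i,j}$ of $h_i$ are real and even in $j$. By these estimates and Lemma 2.1,
$$\chi_i:=\exp\Big(\tfrac12\hat h_{i,0}+\sum_{j\ge1}\hat h_{i,j}\zeta^j\Big)$$
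is invertible in $\mathcal A_\kappa$, with $\|\chi_i-1\|_\kappa=O(\delta^\kappa)$. Also $|\chi_i|^2=e^{h_i}$ on the circle and $\chi_i(1)=1$. Fix $\delta$ so small that every $\chi_i$ is admissible.

The function $w_ie^{-h_i}$ is positive, continuous in $s^2$, and equal to $1$ near $s=0$. For any $\delta'>0$, the Weierstrass theorem gives a real polynomial $p_i$ with
$$|1+s^{2k_0}p_i(s^2)-w_ie^{-h_i}|\le\delta's^{2k_0}.$$
For small $\delta'$, the Fejér–Riesz theorem gives a filter with $|\varphi_i|^2=1+s^{2k_0}p_i(s^2)$. Then $\big||\chi_i\varphi_i|^2-w_i\big|\le C\delta's^{2k_0}$.

By compression and compactness, $\Theta$ is bounded on the circle uniformly over all problems. For small $\delta'$, inequality (10) therefore holds with weights $|\chi_i\varphi_i|^2$ and constant $c/2$. This yields (11). ∎

From now on, we use these filters and write $\Phi:=\operatorname{diag}(\varphi_i)$ and $X:=\operatorname{diag}(\chi_i)$. Note that $\|\Theta(1)\|\le1$. Let $u(z),v(z)$ denote the vectors produced in evaluating $Tz$.

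**Lemma 3.5 (Fixed points).** *Suppose that Assumptions 3.1 and 3.2 hold, the $B_k$ are affine, and $z^*\in\operatorname{Fix}T$. Write $u^*=u(z^*)$, $v^*=v(z^*)$, and $\tilde{\mathsf R}u:=\mathsf R(u^*+u)-v^*$. Then the following hold:*

1. *The set $\mathcal V:=v(\operatorname{Fix}T)$ equals $v^*+\operatorname{Fix}(\tilde{\mathsf R}\Theta(1))$, and is closed and convex.*
2. *The differences $\delta z,\delta u,\delta v$ associated with two fixed points satisfy*
$$\|\delta u_i\|=\|\delta v_i\|,\qquad\Theta(1)^*\delta u=\delta v,\qquad\langle\Theta'(1)\delta v,\delta u\rangle=\langle\Lambda\delta z,\delta u\rangle\ge c\|\delta v\|^2.$$
3. *For each $z^0$, exactly one $z^\infty\in\operatorname{Fix}T$ satisfies*
$$\langle\Lambda(z^0-z^\infty),u(z)-u(z^\infty)\rangle\le0\qquad\text{for all }z\in\operatorname{Fix}T. \tag{12}$$

*Proof.* (1): By (9), fixed points correspond to solutions of
$$z-z^*=(\operatorname{Id}-\mathsf F)^{-1}\mathsf G(v-v^*),\qquad u-u^*=\Theta(1)(v-v^*),\qquad v=\mathsf Ru. \tag{13}$$
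The map $\tilde{\mathsf R}\Theta(1)$ is nonexpansive, which proves the claim.

(2): We have $\|\delta v_i\|\le\|\delta u_i\|$ and $\|\delta u\|=\|\Theta(1)\delta v\|\le\|\delta v\|$. Equality must hold throughout, which gives the first two identities. The third follows from $\Theta'(1)=\mathsf H(\operatorname{Id}-\mathsf F)^{-2}\mathsf G$.

For $\zeta\in(0,1)$, the Poisson kernel at $\zeta$ is at least $(1-\zeta)/2$. Hence (11) and subharmonicity give $\|(\Pi\Theta\Pi^{-1})(\zeta)\|^2\le1-c(1-\zeta)$. Applied to $\Pi(\zeta)\delta v$, this reads
$$\sum_i\Pi_{ii}(\zeta)^2\big(\|\delta u_i\|^2-\|(\Theta(\zeta)\delta v)_i\|^2\big)\ge c(1-\zeta)\|\Pi(\zeta)\delta v\|^2.$$
Divide by $1-\zeta$ and let $\zeta\uparrow1$.

(3): Let $z(v)$ be given by the first equation of (13). Then (12) is the variational inequality on $\mathcal V$ for the continuous affine map $O(v):=\Theta(1)^*\Lambda(z(v)-z^0)$. By (2), this map is strongly monotone on $\mathcal V$. Hence $P_{\mathcal V}(\operatorname{Id}-\epsilon O)$ is a strict contraction of $\mathcal V$ for small $\epsilon>0$. ∎

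We now derive an inequality common to both twins. Fix $z^*\in\operatorname{Fix}T$, with pairs $\xi_i^*$. Put $y_i^t:=\eta_i^t-\xi_i^*$ for $t\ge t_0$. For $t<t_0$, put $y_i^t:=0$ and $\sigma_{i,t}:=1$. Each $y_i$ is $g_i$-monotone. Define $\tilde\xi=(\tilde u,\tilde v)$ by
$$\tilde\xi_i:=y_i\quad\text{(stationary twin)},\qquad\tilde\xi_i:=\Delta\big((\sigma_{i,t}y_i^t)_t\big)\quad\text{(anchored twin)}.$$
The sequence $\tilde\xi-\Phi(\xi-\xi^*)$ is finitely supported, and its sum is zero for the anchored twin. By (9),
$$u-u^*=\Theta(v-v^*)+\big(\mathsf H\mathsf F^t(z^0-z^*)\big)_t.$$
Consequently,
$$\tilde u=\tilde\Theta\tilde v+f,\qquad\tilde\Theta:=\Phi\Theta\Phi^{-1},\qquad f\in\ell^1, \tag{14}$$
and $\sum_tf^t=\Lambda(z^0-z^*)$ for the anchored twin. The coefficients of $\tilde\Theta$ decay exponentially.

Given a real series $\psi$, set $(u',v',f'):=(\psi X\tilde u,\psi X\tilde v,\psi Xf)$. Then $u'-f'=\Pi\Theta\Pi^{-1}v'$. Apply (11) and Parseval's identity to $v'$ truncated after time $\tau$. The $k_0$th difference of this truncation equals $\pm v'^\tau$ at time $\tau+k_0$. Using $\|u'^t\|^2-\|u'^t-f'^t\|^2\le2\langle f'^t,u'^t\rangle$, we obtain
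$$\sum_{t\le\tau}g((\psi X\tilde\xi)^t)+c\|v'^\tau\|^2+c\sum_{t\le\tau}\|(\Delta^{k_0}v')^t\|^2\le2\sum_{t\le\tau}\langle f'^t,u'^t\rangle. \tag{15}$$
If $\psi\in\ell^1$, the right side is at most $C(1+\max_{t\le\tau}\|v'^t\|)$, with $C$ independent of $\tau$.

**Theorem 3.6 (Weak convergence).** *Suppose that Assumptions 3.1 and 3.2 hold, and choose the filters by Lemma 3.4. Consider any problem (1) with affine $B_k$ and $Z\ne\varnothing$. From every $z^0$, the iterates $z^t$ of the stationary twin converge weakly to a point of $\operatorname{Fix}T$, and all $x_i^t$ converge weakly to the same point of $Z$.*

*Proof.* Take $\psi=\Delta\mu^0$ in (15). Apply Lemma 2.2 with $\sigma\equiv1$ and $\mu=\chi_i\mu^0$. Here $S=\mu$ decreases to $1$, so the first sum in (15) is at least $\sum_{t\le\tau}g(y^t)$. It follows that $v'$ is bounded, $\Delta^{k_0}v'\in\ell^2$, and
$$\sum_{t\ge t_0}g(\eta^t-\xi^*)<\infty\qquad\text{for every }z^*\in\operatorname{Fix}T. \tag{16}$$
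The series $\psi$ is invertible in $\ell^1$, since $\psi_0=2$ and $\sum_{j\ge1}|\psi_j|=1$. Thus $\tilde v$ is bounded, and $\Delta\tilde v\to0$ by (P1).

By (14) and (P2), $\tilde u-\Theta(1)\tilde v\to0$. Since $\tilde v^t=\tilde{\mathsf R}\tilde u^t$, demiclosedness shows that every weak cluster point of $v^*+\tilde v^t$ lies in $\mathcal V$. For $t\ge t_0$, this sequence does not depend on the choice of $z^*$.

Choose $z^*$ so that $v^*$ is a cluster point, and let $v^*+\delta v$ be another. Subtract the two corresponding series (16). By Lemma 3.5(2), the series
$$\sum_t\langle\tilde u^t-\Theta(1)\tilde v^t,\delta u\rangle$$
converges. Write $\tilde\Theta-\Theta(1)=-\Delta\Theta_1$, where $\Theta_1$ has summable coefficients and $\Theta_1(1)=\tilde\Theta'(1)$. Then (14) and (P2) show that $\langle\tilde\Theta'(1)\tilde v^t,\delta u\rangle$ converges. Comparing the two subsequences gives
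$$0=\langle\tilde\Theta'(1)\delta v,\delta u\rangle=\langle\Theta'(1)\delta v,\delta u\rangle+\sum_i\varphi_i'(1)\big(\|\delta u_i\|^2-\|\delta v_i\|^2\big)\ge c\|\delta v\|^2.$$
Hence $\tilde v\rightharpoonup0$. The coefficients of $\Phi^{-1}$ and the powers of $\mathsf F$ are summable, so $v^t\rightharpoonup v^*$, $z^t\rightharpoonup z^*$, and $u^t\rightharpoonup u^*$. Assumption 3.1 gives the assertion about $x_i^t$. ∎

**Theorem 3.7 (Strong convergence and the limit).** *In the setting of Theorem 3.6, the iterates $z^t$ of the anchored twin converge strongly to the point $z^\infty$ defined by (12). All $x_i^t$ converge strongly to the corresponding point of $Z$.*

*Proof.* Take $z^*=z^\infty$, and define $\Gamma$ as in Lemma 2.3. Use $\psi=\mu^1$ in (15). By (5), for large $\tau$,
$$\Gamma_\tau+\|v'^\tau\|^2+\sum_{t\le\tau}\|(\Delta^{k_0}v')^t\|^2\le C\sum_{t<\tau}\mu^1_t\Gamma_t+C\Big(1+\max_{t\le\tau}\|v'^t\|\Big).$$
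Since $\mu^1$ is summable, the first term on the right is at most $C'+\frac12\max_{t\le\tau}\Gamma_t$. Taking running maxima shows that $\Gamma$ and $v'$ are bounded, and then that $\Delta^{k_0}v'\in\ell^2$.

The series $\Delta\mu^1$ has constant term $\mu^1_0$. Its other coefficients are strictly negative and sum to $-\mu^1_0$, so its only zero in the closed disk is $\zeta=1$. As $\mu^1(1)=1$, Wiener's lemma shows that $\mu^1$ is invertible in $\ell^1$. Hence $\tilde v$ and $\tilde u$ are bounded, and $\Delta\tilde v\to0$ by (P1).

Let $U^t,V^t$ be the Cesàro means of $\tilde u,\tilde v$. By construction, $(U_i^t,V_i^t)=\frac{\sigma_{i,t}}{t+1}y_i^t$, so $V^t-\tilde{\mathsf R}U^t\to0$. Also $U^t-\Theta(1)V^t\to0$ by (14) and (P2). Demiclosedness and (13) show that each weak cluster point of $U^t$ has the form $u(z)-u^*$ with $z\in\operatorname{Fix}T$. By (12),
$$\limsup_t\Big\langle\sum_jf^j,U^t\Big\rangle\le0.$$
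Since $X(1)=\operatorname{Id}$, (P2) and (15) allow us to apply Lemma 2.3(2) to $X\tilde u$, $X\tilde v$, $Xf$, and $e=0$. Thus $X\tilde v\to0$. Inverting $X$ and $\Phi$ and using (9) gives $v^t\to v^*$, $z^t\to z^*$, and $u^t\to u^*$. ∎

**Corollary 3.8 (Characterization).** *For a frugal method satisfying Assumption 3.1, the following are equivalent, where convergence is required from every initial point:*

1. *Assumption 3.2 holds.*
2. *The method converges on every linear problem on $\mathbb R^{2d}$.*
3. *The method converges strongly on every solvable affine problem in every Hilbert space.*
4. *Some stationary twin converges weakly on every solvable problem with affine $B_k$.*
5. *Some anchored twin converges strongly on every solvable problem with affine $B_k$.*

*Proof.* Theorems 3.6 and 3.7 give (1)⇒(4) and (1)⇒(5). Twins agree with the method on affine problems, so (5)⇒(3)⇒(2) and (4)⇒(2). Finally, (2)⇒(1) is linear algebra. ∎

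**Remark 3.9 (Scope).** Condition (12) does not involve the filters. The same formula therefore gives the limit of the original method on affine problems and of its anchored twin on nonlinear ones.

If $\nu=1$, we can take $w\equiv1$ and $\varphi_1=1$, so Theorem 3.6 applies to the method itself. In general, we give no bound on the degrees of the filters.

The assumptions say nothing about nonlinear $B_k$. For example, adding a multiple of $B_k(\hat x+\hat x')-2B_k\hat x+B_k(\hat x-\hat x')$ to $T$ changes nothing when $B_k$ is affine. Theorem 4.2 treats nonlinear $B_k$ using additional structure.

## 4. Examples

We first show that the twin in Corollary 3.8(4) cannot be replaced by the method itself.

**Example 4.1 (A method that passes the test and cycles).** Let $n=2$, $r=p=0$, $\mathsf R_i=2J_{A_i}-\operatorname{Id}$, and $\varphi(\zeta)=(3+4\zeta+2\zeta^2)/9$. The zeros of $\varphi$ have modulus $\sqrt{3/2}$. Consider
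$$(\varphi y)^{t+1}=\tfrac12(\varphi y)^t+\tfrac12\mathsf R_2\big((\varphi\,\mathsf R_1y)^t\big),\qquad t\ge2. \tag{17}$$
This is a frugal method with state $(y^t,y^{t-1},y^{t-2},\mathsf R_1y^{t-1},\mathsf R_1y^{t-2})$. Its fixed points correspond to solutions of $y=\mathsf R_2\mathsf R_1y$, so Assumption 3.1 holds.

A linear $\mathsf R_1$ commutes with $\varphi$. After two steps from any state, $\varphi y$ then follows the Douglas–Rachford iteration. On finite-dimensional linear problems, $\varphi y$ and hence $y$ converge. Thus Assumption 3.2 holds.

Now let $\mathcal H=\mathbb C\cong\mathbb R^2$ and $\omega=e^{2\pi\mathrm i/5}$. Set $\mathsf R_10=\mathsf R_20=0$ and
$$\mathsf R_1(\omega^{-2t})=\tfrac12\omega^{-t},\qquad\mathsf R_2\big(\tfrac12\varphi(\omega)\omega^{-t}\big)=(2\omega^{-2}-1)\varphi(\omega^2)\omega^{-2t}.$$
Each map sends the vertices of a regular pentagon centered at $0$ to those of another. The squared ratios of the radii are $\frac14$ and
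$$\frac{4(6+\sqrt5)(16-7\sqrt5)}{16+7\sqrt5}<0.37.$$
Both are less than $(3-\sqrt5)/2$, the squared ratio of side to diagonal. Hence both maps are nonexpansive, and Kirszbraun's theorem extends them to the plane.

The resulting maximally monotone operators satisfy $0\in A_10\cap A_20$. Nevertheless, $y^t=\omega^{-2t}$ is a 5-cycle of (17). The stationary twin with $\varphi_1=\varphi$ and $\varphi_2=1$ restores the Douglas–Rachford iteration for $\varphi y$.

We next turn to the algorithm of Dao, Tam, and Truong. Let $D,M,N,P,Q,R,H,K$, $\gamma>0$, and $\alpha\in[0,1)$ satisfy [10, Assumptions 3.1–3.3]. Thus $D$ is positive diagonal, $\ker M^\top=\mathbb R\mathbf 1$, and
$$\mathbf 1^\top(D-N)\mathbf 1=0,\qquad P^\top\mathbf 1=Q^\top\mathbf 1=R\mathbf 1=\mathbf 1,\qquad H^\top\mathbf 1=K\mathbf 1=\mathbf 1.$$
Row $i$ of the iteration below uses only $x_1,\dots,x_i$ among the current components, and the first rows of $N,P,Q,H$ vanish. Finally,
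$$\begin{aligned}2D-N-N^\top-(1-\alpha)MM^\top\succeq\gamma\big[&(P-R^\top)\operatorname{diag}(\ell)(P^\top-R)+(P-Q)\operatorname{diag}(\ell)(P-Q)^\top\\&+\tfrac12(H-K^\top)\operatorname{diag}(\beta)(H^\top-K)\big].\end{aligned}\tag{18}$$

Let $\mathbf A,\mathbf B,\mathbf C$ be the products of the three families of operators in (1). The fixed point set $\mathcal F$ of the algorithm consists of those $z$ for which
$$Mz\in(D-N)\mathbf 1x+\gamma\big(\mathbf A(\mathbf 1x)+P\mathbf B(\mathbf 1x)+H\mathbf C(\mathbf 1x)\big)\quad\text{for some }x.$$
It is nonempty, closed, and convex when $Z\neq\varnothing$, by [10, Lemmas 3.6 and 3.7].

> **Algorithm 2.** Let $\lambda\in(0,1-\alpha)$. Given $z^0$, compute
> $$Mz^t=(D-N)\mathbf x^t+\gamma\big(\mathbf a^t+(P-Q)\hat{\mathbf b}^t+Q\mathbf b^t+H\mathbf c^t\big),\qquad z^{t+1}=z^t-\lambda M^\top\mathbf x^t, \tag{19}$$
> subject to $\bar{\mathbf a}^t\in\mathbf A\bar{\mathbf x}^t$, $\ \bar{\mathbf b}^t=\mathbf B(P^\top\bar{\mathbf x}^t)$, $\ \bar{\mathbf c}^t=\mathbf C(K\bar{\mathbf x}^t)$, and
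> $$\frac{t\bar{\mathbf b}^{t-1}+\hat{\mathbf b}^t}{t+1}=\mathbf B\Big(\frac{tP^\top\bar{\mathbf x}^{t-1}+R\mathbf x^t}{t+1}\Big).$$
> The terms multiplied by $t$ are omitted when $t=0$.

Algorithm 2 evaluates the same operators in the same order as [10, Algorithm 1], and has the same iterates on affine problems. For $r=0$, the means $\bar z^t$ are Halpern iterates. The pairing of the two evaluations of $\mathbf B$ follows the idea of the fast extragradient method [13].

**Theorem 4.2 (Nonlinear Lipschitz operators and explicit limits).** *Suppose that the preceding matrix conditions hold and $Z\ne\varnothing$. Then Algorithm 2 satisfies $z^t\to P_{\mathcal F}z^0$ and $\mathbf x^t\to\mathbf 1x^*$ with $x^*\in Z$.*

*If, in addition, $r=p=0$ and each $A_i$ is the normal cone operator of a closed convex set, then*
$$x^*=P_Z\big(\boldsymbol\eta^\top z^0/\|\boldsymbol\eta\|^2\big),\qquad\boldsymbol\eta:=M^\dagger(D-N)\mathbf 1.$$

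*Proof.* Let $z^*=P_{\mathcal F}z^0$. Subtract from each variable its value at $z^*$, and mark these differences by tildes. Put $\mathbf e:=\hat{\mathbf b}-\mathbf b$ and
$$g:=\langle\tilde{\mathbf x},\tilde{\mathbf a}\rangle+\langle P^\top\tilde{\mathbf x},\tilde{\mathbf b}\rangle+\langle K\tilde{\mathbf x},\tilde{\mathbf c}\rangle-\sum_j\|\tilde c_j\|^2/\beta_j.$$
Take the inner product of the first equation in (19), written for the differences, with $\tilde{\mathbf x}$. Apply Young's inequality to $\langle(P-Q)^\top\tilde{\mathbf x},\mathbf e\rangle$ and $\langle(H^\top-K)\tilde{\mathbf x},\tilde{\mathbf c}\rangle$. As in [10, Lemma 3.7], condition (18) gives
$$\|\tilde z^+\|^2+\lambda(1-\alpha-\lambda)\|M^\top\tilde{\mathbf x}\|^2+2\lambda\gamma g+\lambda\gamma\sum_k\Big(\ell_k\|((P^\top-R)\tilde{\mathbf x})_k\|^2-\frac{\|e_k\|^2}{\ell_k}\Big)\le\|\tilde z\|^2. \tag{20}$$
This inequality uses only the linear equations (19). It therefore remains valid after all sequences are multiplied by a series $\psi$.

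The form $g$ is a sum of one form for each operator. The Cesàro means of the corresponding pairs are monotone for these forms. We are thus in the setting of Lemma 2.3, with $\sigma_{i,t}=t+1$ and $\chi_i=1$. Lemma 2.2 with $\mu=(1,0,0,\dots)$ gives $\sum_{t\le\tau}g^t\ge\Gamma_\tau$, where $g^t$ is the value of $g$ at time $t$.

Lipschitz continuity gives $\|e_k^t\|\le\ell_k\|((P^\top-R)\mathbf x^t)_k\|$. Summing (20) now shows that $z$ and $\Gamma$ are bounded and that $M^\top\mathbf x\in\ell^2$. Hence $\mathbf e\in\ell^2$ and $\Delta z\to0$.

By the first row of (19), $\bar x_1^t$ is a fixed Lipschitz function of $\bar z^t$. The identity $x_1^t=\bar x_1^t+t(\bar x_1^t-\bar x_1^{t-1})$ then shows that $x_1$ is bounded, and hence so is $\mathbf x$. The same argument bounds $\mathbf b$ and $\mathbf c$, and (19) bounds $\mathbf a$.

Take a subsequence along which all the means converge weakly. The components of $\bar{\mathbf x}^t$, $P^\top\bar{\mathbf x}^t$, and $K\bar{\mathbf x}^t$ differ from one another by $o(1)$. Averaging (19) and multiplying by $\mathbf 1^\top$ shows that the components of $\bar{\mathbf a}^t,\bar{\mathbf b}^t,\bar{\mathbf c}^t$ have total sum $o(1)$. Hence the inner product of these two tuples tends to $0$, which is also the inner product of their weak limits.

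By maximal monotonicity, the limits lie in the graph of $\mathbf A\times\mathbf B\times\mathbf C$. Passing to the limit in the averaged equation shows that every weak cluster point of $\bar z^t$ lies in $\mathcal F$. Therefore
$$\limsup_t\langle z^0-z^*,\bar z^t-z^*\rangle\le0.$$

Set $u^t=\tilde z^t$ and $v^t=\tilde z^{t+1}$, so that $\psi u=\zeta\psi v+\psi\tilde z^0$. Summing the filtered version of (20) gives (6), with
$$c=\frac1{2\lambda\gamma},\qquad f=(c\tilde z^0,0,0,\dots),\qquad e=\big(e_k/\sqrt{2\ell_k}\big)_k.$$
Lemma 2.3(2) yields $z^t\to z^*$. Then $t(\bar z^t-\bar z^{t-1})=z^t-\bar z^t\to0$, and the identity for $x_1^t$ gives $x_1^t\to x^*$. Thus $\mathbf x^t\to\mathbf 1x^*$.

For the last assertion, note that $M\boldsymbol\eta=(D-N)\mathbf 1\neq0$. Write $Mz^*=M\boldsymbol\eta x^*+\gamma\mathbf a^*$, where $a_i^*\in A_ix^*$ and $\sum_ia_i^*=0$. For $x\in Z$, the numbers $\langle a_i^*,x-x^*\rangle$ are nonpositive and sum to zero, so they all vanish. Hence $a_i^*\in A_ix$ and $z^*+\boldsymbol\eta(x-x^*)\in\mathcal F$. The projection inequality gives
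$$\langle\boldsymbol\eta^\top(z^0-z^*),x-x^*\rangle\le0.$$
Since $\boldsymbol\eta\in\operatorname{ran}M^\top$, the vector $\boldsymbol\eta^\top z^*-\|\boldsymbol\eta\|^2x^*$ is a linear combination of the $a_i^*$. Consequently, $\langle\boldsymbol\eta^\top z^0-\|\boldsymbol\eta\|^2x^*,x-x^*\rangle\le0$ for all $x\in Z$, which is the stated formula. ∎

## References

[1] A. Åkerman, E. Chenchene, P. Giselsson, E. Naldi, Splitting the forward-backward algorithm: a full characterization, arXiv:2504.10999.

[2] F. J. Aragón-Artacho, H. H. Bauschke, R. Campoy, C. López-Pastor, Graph splitting methods: fixed points and strong convergence for linear subspaces, arXiv:2505.16564.

[3] H. H. Bauschke, P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

[4] H. H. Bauschke, W. M. Moursi, S. Singh, X. Wang, On the Bredies–Chenchene–Lorenz–Naldi algorithm: linear relations and strong convergence, *SIAM J. Optim.* (2025).

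[5] J. Bochnak, M. Coste, M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[6] M. N. Bùi, P. L. Combettes, The Douglas–Rachford algorithm converges only weakly, *SIAM J. Control Optim.* 58 (2020).

[7] M. N. Bùi, H. Luo, X. Wang, The Douglas–Rachford algorithm for normal cones converges only weakly, arXiv:2610.26147.

[8] G. Dahlquist, G-stability is equivalent to A-stability, *BIT* 18 (1978).

[9] M. N. Dao, M. K. Tam, T. D. Truong, A general approach to distributed operator splitting, arXiv:2504.14987.

[10] M. N. Dao, M. K. Tam, T. D. Truong, Weak and strong convergence of a general splitting approach for monotone multioperator inclusions, arXiv:2611.05884.

[11] E. Hairer, H. Türke, The equivalence of B-stability and A-stability, *BIT* 24 (1984).

[12] B. Halpern, Fixed points of nonexpanding maps, *Bull. Amer. Math. Soc.* 73 (1967).

[13] S. Lee, D. Kim, Fast extra gradient methods for smooth structured nonconvex-nonconcave minimax problems, *NeurIPS*, 2021.

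[14] L. Lessard, B. Recht, A. Packard, Analysis and design of optimization algorithms via integral quadratic constraints, *SIAM J. Optim.* 26 (2016).

[15] F. Lieder, On the convergence rate of the Halpern-iteration, *Optim. Lett.* 15 (2021).

[16] Y. Malitsky, M. K. Tam, Resolvent splitting for sums of monotone operators with minimal lifting, *Math. Program.* 201 (2023).

[17] M. Morin, S. Banert, P. Giselsson, Frugal splitting operators: representation, minimal lifting, and convergence, arXiv:2206.11177.

[18] A. Packard, J. Doyle, The complex structured singular value, *Automatica* 29 (1993).

[19] E. K. Ryu, Uniqueness of DRS as the 2 operator resolvent-splitting and impossibility of 3 operator resolvent-splitting, *Math. Program.* 182 (2020).

[20] R. Wittmann, Approximation of fixed points of nonexpansive mappings, *Arch. Math.* 58 (1992).

[21] T. Yoon, E. K. Ryu, B. Grimmer, H-invariance theory: a complete characterization of minimax optimal fixed-point algorithms, arXiv:2511.14915.

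[22] G. Zames, P. L. Falb, Stability conditions for systems with monotone and slope-restricted nonlinearities, *SIAM J. Control* 6 (1968).
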